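# Tight Horizon Bounds for Imitating a Linear Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each of $H$ steps, a linear expert chooses among $A$ actions by maximizing an unknown linear score of $d$ features. Given $N$ demonstrations, behavior cloning loses reward of order $dH^2/N$. For linear rewards, a known transition model was shown to reduce the exponent of $H$ to $3/2$, but only under restrictions on the distribution of the features. We remove these restrictions and determine the minimax rate up to absolute constants. With known transitions it is $\min\{H,\,H\sqrt{d/N},\,dH^{3/2}/N\}$, and a polynomial-time learner attains it. We then replace the model by $M$ episodes of interaction with the environment. When $N\ge dH$ and $M$ exceeds a fixed polynomial in $N$, the rate is
$$
\frac{dH^{3/2}}{N}+\frac{dH^2}{N\,(1+\log_{AH}M)} .
$$
Thus every polynomial improvement in the horizon costs superpolynomially many episodes. Both lower bounds hold in expectation, for a fixed reward, and for an expert that is optimal for that reward.

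## 1 Introduction

We study an episodic Markov decision process (MDP) of horizon $H$ in which an expert follows a policy of the form
$$
\pi_{\theta,h}(s):=\arg\max_{a\in\mathbb A}\ \langle\theta_h,\phi_h(s,a)\rangle,\qquad h\in[H]. \tag{1}
$$
Here $\mathbb A=\{0,\dots,A-1\}$ with $A\ge2$, and ties go to the smallest action. The state space $\mathcal S$ is finite but arbitrarily large. The features $\phi_h:\mathcal S\times\mathbb A\to\mathbb R^d$ are known, while the parameter $\theta^\star=(\theta^\star_1,\dots,\theta^\star_H)$ of the expert $\pi^\star:=\pi_{\theta^\star}$ is unknown. The features, the initial distribution and the transitions are unrestricted. Rewards belong to
$$
\mathcal R:=\big\{(r_h)_{h\in[H]}:\ r_h=\langle w_h,\phi_h\rangle\text{ for some }w_h\in\mathbb R^d,\ \|r_h\|_\infty\le1\big\},
$$
and $J_r(\pi):=\mathbb E_\pi\sum_h r_h(s_h,a_h)$.

The learner receives $N$ independent expert trajectories and may run $M$ episodes of its own, chosen adaptively. It never observes rewards. We write $M=\infty$ when the initial distribution and the transitions are known. Its output $\pi$ can be judged in two ways:
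$$
\text{Fixed-reward gap:}\quad J_r(\pi^\star)-J_r(\pi), \tag{2a}
$$
$$
\text{Uniform gap:}\quad \mathrm{Gap}(\pi):=\sup_{r\in\mathcal R}\big(J_r(\pi^\star)-J_r(\pi)\big). \tag{2b}
$$
We prove upper bounds for (2b) and lower bounds for (2a), so the rates apply to both.

A cloning error can spoil the rest of an episode, which makes the gap quadratic in $H$ (Ross and Bagnell, 2010). In tabular MDPs, known transitions reduce $H^2$ to $H^{3/2}$ (Rajaraman et al., 2020). Rajaraman et al. (2021b) raised the corresponding problem for linear experts with linear rewards. They reduced it to finding a large *confidence set*, on which the data determine the expert's action. For two actions and features uniform on a sphere, this gives $\widetilde O(d^{5/4}H^{3/2}/N)$. To our knowledge, the problem has remained open for general features, where the available bounds are those of cloning and of feature matching.

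Our contributions are as follows.

**(i) Upper bounds.** With known transitions, we obtain $O(dH^{3/2}/N)$ for all features and any number of actions, without logarithmic factors (Theorem 2.3). The learner needs no confidence set. With unknown transitions, $N^{O(1)}(AH)^{O(\ell)}$ episodes give the same bound plus $O(dH^2/(\ell N))$, for every $\ell\ge1$ (Theorem 2.4).

**(ii) Lower bounds.** The known-transition rate is optimal in $d$, $H$ and $N$, even for optimal experts (Theorem 3.1). The additional term for unknown transitions is also necessary, even if the learner knows the reward and can query the transitions at arbitrary states (Theorem 3.2).

**(iii) The cost of reducing compounding.** These results determine the trade-off between demonstrations and interaction (Corollary 3.3). For $\alpha\in(0,1/2]$, improving $H^2$ to $H^{2-\alpha}$ takes $(AH)^{\Theta(H^\alpha)}$ episodes, up to a polynomial factor in $N$.

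### 1.1 Related work

**Tabular imitation.** Rajaraman et al. (2020) prove the rate $|\mathcal S|H^2/N$ without a model and the upper bound $|\mathcal S|H^{3/2}/N$ with one. Rajaraman et al. (2021a) prove an $\Omega(H^{3/2}/N)$ lower bound that holds with constant probability. They also show that assuming an optimal expert makes their hard instance easier. Theorem 3.1 shows that this assumption does not help for linear experts. Xu et al. (2023) recover the tabular $H^{3/2}$ bound with a number of episodes polynomial in the problem size. Theorem 3.2 excludes an analogue that is polynomial in $d$, $A$, $H$ and $N$.

**Function approximation.** Rajaraman et al. (2021b) bound the gap of cloning a linear expert by $\widetilde O(dH^2/N)$, and Foster et al. (2024) analyze cloning for general policy classes. Swamy et al. (2022) and Viano et al. (2024, Appendix H) develop the confidence-set approach further. Their improved rates for linear experts also rest on assumptions about the feature distribution. Methods that use only the reward class give $N^{-1/2}$ rates (Abbeel and Ng, 2004; Syed and Schapire, 2007). Joshi et al. (2025) obtain a $1/N$ rate for optimal demonstrators in contextual bandits with a finite reward class.

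**Techniques.** Our cloning step uses the scenario-program analysis of inverse optimization by Fatemi et al. (2026), which bounds the action error without logarithms or dependence on $A$. Our correction is a control variate, as in doubly robust evaluation (Dudík et al., 2011; Jiang and Li, 2016). We learn it by the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Evaluating many policies on the same random trajectories goes back to Kearns et al. (1999), and Jia et al. (2023) study policy classes with few deviations from a default action. Hiding a rewarding action sequence in a tree is a standard lower-bound device; see Du et al. (2020).

**Table 1.** Expected gap for linear experts and linear rewards, with $N\ge dH$ and $L_M:=1+\log_{AH}(M+1)$.

| Access to dynamics | Features | Upper bound | Lower bound |
|---|---|---|---|
| None | Arbitrary | $\widetilde O(dH^2/N)$ (Rajaraman et al., 2021b) | $\Omega(dH^2/N)$ (from the tabular case) |
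| Known | Uniform on a sphere, $A=2$ | $\widetilde O(d^{5/4}H^{3/2}/N)$ (Rajaraman et al., 2021b) | — |
| Known | Arbitrary | **This work:** $O(dH^{3/2}/N)$ | **This work:** matching |
| $M$ episodes | Arbitrary | **This work**†**:** $O\big(\frac{dH^{3/2}}{N}+\frac{dH^2}{NL_M}\big)$ | **This work:** matching |

† For $M$ at least a fixed polynomial in $N$.

### 1.2 Problem terminology

For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, let $\sigma_h:=(s_1,a_1,\dots,s_h)$ be its prefix at step $h$. Put
$$
\Phi(\tau):=\big(\phi_h(s_h,a_h)\big)_{h\in[H]},\qquad \mu(\pi):=\mathbb E_\pi\Phi,\qquad \mu^\star:=\mu(\pi^\star).
$$
These vectors lie in the convex set $\mathcal K:=\prod_h\operatorname{conv}\phi_h(\mathcal S\times\mathbb A)$, inside the space $E:=\prod_h\operatorname{span}\phi_h(\mathcal S\times\mathbb A)$. Let $\mathcal W_h:=\{w:\|\langle w,\phi_h\rangle\|_\infty\le1\}$, and equip $E$ with the norm
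$$
\|x\|:=\sum_{h=1}^H\ \sup_{w\in\mathcal W_h}\langle w,x_h\rangle .
$$
Then $\|x\|\le H$ on $\mathcal K$, and $\mathrm{Gap}(\pi)=\|\mu^\star-\mu(\pi)\|\le2H$.

For the upper bounds we assume $N\ge2$ and use two disjoint batches $\mathcal D_1,\mathcal D_2$, each with $n:=\lfloor N/2\rfloor\ge N/3$ demonstrations. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 2 Imitation Guarantees

Both learners clone the expert on $\mathcal D_1$. They then use the clone's mistakes on $\mathcal D_2$ to estimate $\mu^\star$, and search for a policy that matches this estimate.

### 2.1 Cloning upper bound

For each $h$, define
$$
\hat\theta_h:=\arg\min_{\theta\in\mathbb R^d}\|\theta\|_2^2\quad\text{s.t.}\quad
\langle\theta,\phi_h(s_h,a)-\phi_h(s_h,a_h)\rangle\le-\mathbf 1\{a<a_h\}\quad\forall a\in\mathbb A,\ \tau\in\mathcal D_1. \tag{3}
$$
A large multiple of $\theta_h^\star$ is feasible. Any parameter that satisfies the constraints generated by a state selects the expert's action there. Let $\hat\pi:=\pi_{\hat\theta}$, and let
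$$
Y(\tau):=\sum_{h=1}^H\mathbf 1\{a_h\ne\hat\pi_h(s_h)\},\qquad \kappa:=\mathbb E_{\pi^\star}Y .
$$
Thus $\kappa$, a function of $\mathcal D_1$, is the mean number of cloning mistakes along a fresh expert trajectory.

**Lemma 2.1 (Cloning mistakes).** *We have $\mathbb E\kappa\le dH/(n+1)$ and $\mathbb E\,\mathrm{Gap}(\hat\pi)\le2dH^2/(n+1)$.*

The first bound is the expected action-level guarantee of Fatemi et al. (2026), applied at each step and adapted to allow ties. Appendix B.1 gives the short proof.

The clone is therefore rarely wrong. Yet the learner may be unable to certify where it is right, as is known from selective classification (El-Yaniv and Wiener, 2010).

**Example 1 (Confidence sets can be negligible).** Let the state $z$ be uniform on $[S]$ at every step, with $\phi_h(z,0)=0$ and $\phi_h(z,1)=(1,z,z^2)$. The expert $\theta_h^\star=(-1,0,0)$ always plays $0$. If $z_0$ was not visited at step $h$, then the linear score $\frac12-(z-z_0)^2$ for action $1$ fits the data and plays $1$ at $z_0$. Hence every confidence set has probability at most $N/S$, which can be arbitrarily small.

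### 2.2 Upper bound with known transitions

Although the clone's mistakes cannot be located in advance, they are visible on held-out demonstrations. This suffices to estimate their effect.

For a parameter $\theta$, let $T_\theta(\tau)$ be the first step $h$ with $\pi_{\theta,h}(s_h)\ne\hat\pi_h(s_h)$, or $\infty$ if there is none. For a map $g$ from prefixes to $\mathcal K$, define
$$
Z_{\theta,g}(\tau):=\mathbf 1\{T_\theta<\infty\}\big(\Phi(\tau)-g(\sigma_{T_\theta})\big),\qquad
\beta_\theta(g):=\mathbb E_{\hat\pi}Z_{\theta,g},\qquad
\bar Z_g:=\frac1n\sum_{\tau\in\mathcal D_2}Z_{\theta^\star,g}(\tau).
$$
The learner can compute $\bar Z_g$ because a demonstration reveals $\pi_h^\star(s_h)=a_h$. The map $g$ predicts the features that would result if the clone took over at the first disagreement.

**Proposition 2.2 (Correction at the first disagreement).** *Fix $\mathcal D_1$ and $g$. In expectation over $\mathcal D_2$,*
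$$
\mathbb E\big\|\mu(\hat\pi)+\bar Z_g-\mu^\star\big\|\ \le\ \|\beta_{\theta^\star}(g)\|+2H\sqrt{\frac{d\,\min\{1,\kappa\}}{n}} .
$$

The proof is in Appendix B.2. With known transitions, we take $g$ to be
$$
v(\sigma):=\mathbb E\big[\Phi\ \big|\ \text{the prefix }\sigma\text{ is continued with }\hat\pi\big],
$$
and output
$$
\pi^{\rm out}\in\arg\min_{\pi}\ \big\|\mu(\pi)-\mu(\hat\pi)-\bar Z_v\big\|, \tag{4}
$$
where $\pi$ ranges over randomized Markov policies.

**Theorem 2.3 (Known transitions).** *The policy (4) can be computed in time polynomial in the size of the model and the data, and*
$$
\mathbb E\,\mathrm{Gap}(\pi^{\rm out})\ \le\ 12\min\Big\{H\sqrt{\frac dN},\ \frac{dH^{3/2}}N\Big\}.
$$

See Appendix B.3 for the proof. One factor $\sqrt d$ comes from the expert and the other from the rewards. If the rewards use a separate feature map of dimension $k$, the same proof gives $12\sqrt{dk}\,H^{3/2}/N$.

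### 2.3 Upper bound with finitely many episodes

Without a model, neither $v$ nor the minimizer in (4) is available. In a large state space, the learner's episodes may never even revisit a demonstrated state. Two observations overcome this. First, Proposition 2.2 only needs $g$ to have small bias for every $\theta$, which is much weaker than approximating $v$. Second, the expert departs from the clone more than $\ell$ times with probability at most $\kappa/(\ell+1)$, so it suffices to explore trajectories with at most $\ell$ departures.

For each $h$, choose a basis of $\operatorname{span}\phi_h(\mathcal S\times\mathbb A)$ among the feature vectors that spans the largest volume. By Cramer's rule, all feature vectors have coordinates in $[-1,1]$. Let $|\cdot|$ be the Euclidean norm on $E$ in these coordinates. Each basis vector has $\|\cdot\|$-norm at most one, so
$$
\|x\|\le\sqrt{dH}\,|x|\qquad\text{for all }x\in E. \tag{5}
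$$
Fix an integer $\ell\ge1$ and put $\eta:=1/N$. The learner has three stages, with sample sizes specified in Appendix B.4.

1. **Calibrate.** Start from any $g$ with values in $\mathcal K$, and repeat the following for at most $2N^4$ rounds. From fresh episodes of $\hat\pi$, form the empirical means $\hat\beta_\theta$ of $Z_{\theta,g}$. Stop if $|\hat\beta_\theta|\le3\eta$ for all $\theta$. Otherwise choose a $\theta$ with $|\hat\beta_\theta|>3\eta$, and replace every value $g(\sigma_h)$ by the Euclidean projection of $g(\sigma_h)+\mathbf 1\{T_\theta=h\}\hat\beta_\theta$ onto $\mathcal K$. This is well defined because $\sigma_h$ determines whether $T_\theta=h$.

2. **Explore.** Let $U$ be the set of vectors in $\mathbb A^H$ with at most $\ell$ nonzero entries, so that $W:=|U|\le(AH)^\ell$. In each episode, draw $u$ uniformly from $U$ and play $a_h=\hat\pi_h(s_h)+u_h \bmod A$. Define $(\hat m(\theta),\,1-\hat p(\theta))$ as the empirical mean of
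$$
W\cdot\mathbf 1\{a_h=\pi_{\theta,h}(s_h)\text{ for all }h\}\cdot\big(\Phi(\tau),1\big). \tag{6}
$$

3. **Select.** Put $\tilde\mu:=\hat m(\hat\theta)+\bar Z_g$. Output a policy $\pi_\theta$ that minimizes $\|\hat m(\theta)-\tilde\mu\|+H\hat p(\theta)$.

**Theorem 2.4 (Unknown transitions).** *There is an absolute constant $c_0$ such that, for $N\ge\max\{2,dH\}$ and every integer $\ell\ge1$, this learner uses at most $N^{c_0}(AH)^{4\ell}$ episodes and its output satisfies*
$$
\mathbb E\,\mathrm{Gap}(\pi_\theta)\ \lesssim\ \frac{dH^{3/2}}N+\frac{dH^2}{\ell N}.
$$

The output is itself a linear policy, and all episodes start from the initial distribution. The proof is in Appendix B.4.

## 3 Tightness of the Rates

We show that both terms in Theorem 2.4 are necessary. In each construction, the reward belongs to $\mathcal R$, takes values in $[0,1]$, and is fixed before the data are drawn. The expert is optimal for it among all policies. The learner may output any randomized, history-dependent policy.

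### 3.1 Lower bound with known transitions

**Theorem 3.1 (Known transitions).** *Let $d,H,A\ge2$ and $N\ge1$. For every learner with known transitions, there is an instance with an optimal linear expert on which its output $\pi$ satisfies*
$$
\mathbb E\big[J_r(\pi^\star)-J_r(\pi)\big]\ \gtrsim\ \min\Big\{H,\ H\sqrt{\frac dN},\ \frac{dH^{3/2}}N\Big\}.
$$

For $N\ge dH$, the instance contains order $dH$ independent binary decisions, each met with probability of order $1/N$. Every decision affects the entire second half of the episode. A suitable linear reward makes any pattern of decisions optimal, with each mistake costing order $\sqrt H$. Appendix B.5 gives the details.

### 3.2 Lower bound with finitely many episodes

Recall that $L_M=1+\log_{AH}(M+1)$.

**Theorem 3.2 (Unknown transitions).** *Let $d\ge3$, $H,A\ge2$ and $N\ge dH$. For every learner that uses at most $M<\infty$ episodes, there is an instance with an optimal linear expert on which its output $\pi$ satisfies*
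$$
\mathbb E\big[J_r(\pi^\star)-J_r(\pi)\big]\ \gtrsim\ \frac{dH^2}{N L_M}.
$$
*The same holds for $M$ transition queries at arbitrary triples $(h,s,a)$. If $L_M\le\sqrt H/48$, it also holds when $r$ is known.*

*Proof.* Let $\ell$ be the least positive integer with $(AH)^{\ell/2}\ge4(M+1)$. Since $AH\ge4$, we have $\ell\le3L_M$. If $\ell>\sqrt H/16$, the claim follows from Theorem 3.1. Otherwise put
$$
k:=\lfloor d/3\rfloor,\qquad q:=\Big\lfloor\frac H{2\ell}\Big\rfloor\ \ge\ \frac H{4\ell}\ \ge\ 4\sqrt H .
$$

*Dynamics and reward.* There are $k$ groups of $q$ locks, indexed by $(j,i)\in[k]\times[q]$, and two absorbing states, *good* and *bad*. An episode starts at each lock with probability $1/(8N)$ and at *bad* with the remaining probability. During the first $\ell q$ steps, the state records the lock and all actions taken so far.

Each lock has a key in $\mathbb A^{\ell q}$. After step $\ell q$, the process moves to *good* if the actions spell the key, and to *bad* otherwise. For $h>\ell q$, the feature is $e_1$ at *good* and zero elsewhere, and $w_h=e_1$. All earlier rewards are zero. Opening a lock therefore earns at least $H/2$, and the reward does not depend on the keys.

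*Keys.* Divide the first $\ell q$ steps into $\ell$ blocks of length $q$. Independently for each group and block, draw a uniform bijection from the steps of the block to the locks of the group. Write $i_{j,h}$ for the lock of group $j$ assigned to step $h$. Also draw independent uniform actions $a_{j,h}\in\{1,\dots,A-1\}$. The key of lock $(j,i)$ has entry $a_{j,h}$ at step $h$ if $i_{j,h}=i$, and entry $0$ otherwise.

*The expert is linear.* Let $h\le\ell q$. At a state of lock $(j,i)$, give each action $a\ne0$ the feature $(1,z,z^2)$ with $z=iA+a$, placed in the $j$th triple of coordinates. All other features at these steps are zero. Choose the $j$th triple of $\theta_h^\star$ so that the score of such an action is
$$
\tfrac12-\big(z-i_{j,h}A-a_{j,h}\big)^2 .
$$
This score is positive when $(i,a)=(i_{j,h},a_{j,h})$ and negative otherwise. Hence the expert enters the correct key at every lock and is optimal. The features do not depend on the keys.

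*Hidden locks.* Reveal to the learner the key of every lock that appears in the demonstrations. Also reveal all keys of any group in which more than half of the locks appear. Call the other locks hidden. A given lock appears with probability at most $1/8$. By Markov's inequality, more than half of its group appears with probability at most $1/4$. Thus each lock is hidden with probability at least $1/2$.

Condition on the initial states of the demonstrations, the revealed keys, the learner's random seed, and the initial states of its episodes. These determine the demonstrations. The set of hidden locks was selected independently of the keys. In each block, the nonzero entry of a hidden key is therefore uniform over at least $q/2$ positions and $A-1$ values, independently across blocks. So each hidden key is conditionally uniform on a set of size at least
$$
\big(q(A-1)/2\big)^\ell\ \ge\ (AH)^{\ell/2}\ \ge\ 4(M+1). \tag{7}
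$$

*The learner rarely opens a hidden lock.* Run the learner in a dummy environment in which hidden locks never open. Under our conditioning, this run and its output $\pi^\circ$ are fixed. Each episode or transition query tests at most one action string at one lock. The real run coincides with the dummy run unless one of the at most $M$ tests of the dummy run uses the correct key of a hidden lock. By (7), this has probability at most $M/(4(M+1))$.

Again by (7), $\pi^\circ$ opens any given hidden lock with probability at most $1/(4(M+1))$, averaged over its key. Consequently, the real output opens it with probability at most $1/4$. Averaging over all the randomness gives
$$
\mathbb E\big[J_r(\pi^\star)-J_r(\pi)\big]\ \ge\ \frac{kq}{8N}\cdot\frac12\cdot\frac34\cdot\frac H2\ \gtrsim\ \frac{dH^2}{\ell N}.
$$
Some choice of keys attains at least this average, and $\ell\le3L_M$. ∎

### 3.3 The minimax trade-off

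**Corollary 3.3.** *Let $d\ge3$, $H,A\ge2$, $N\ge dH$ and $N^{2c_0}\le M\le\infty$. The minimax expected value of either gap in (2) is*
$$
\asymp\ \frac{dH^2}{N}\Big(\frac1{\sqrt H}+\frac1{L_M}\Big),
$$
*whether or not the expert is assumed to be optimal.*

*Proof.* Theorems 3.1 and 3.2 give the lower bound, and Theorem 2.3 gives the upper bound for $M=\infty$. For finite $M$, take $\ell=\lfloor\frac18\log_{AH}M\rfloor$. Then $N^{c_0}(AH)^{4\ell}\le M$ and $\ell+1\ge L_M/10$. Apply Theorem 2.4 if $\ell\ge1$, and Lemma 2.1 if $\ell=0$. ∎

**Remark 3.4 (Polynomial interaction budgets).** Theorem 3.2 has no lower restriction on $M$. For every fixed $C$, it shows that cloning by (3) is minimax optimal among learners using at most $(AH)^C$ episodes, up to a factor depending only on $C$. Reaching the known-transition rate requires $(AH)^{\Omega(\sqrt H)}$ episodes as $H$ grows.

## 4 Limitations and Concluding Remarks

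For linear experts, known transitions reduce the horizon exponent to exactly $3/2$, and interaction recovers this gain only at a logarithmic pace. Several questions remain.

**Small interaction budgets.** For $M<N^{2c_0}$, Lemma 2.1 and Theorem 3.2 match only up to a factor $O(1+\log_{AH}N)$. This factor is constant when $N$ is polynomial in $AH$. We do not determine the rate within this factor for larger $N$.

**Computation.** The learner of Theorem 2.3 is efficient for an explicitly given model. The learner of Theorem 2.4 searches over linear policies, and we bound only its use of demonstrations and episodes.

**Noisy experts.** Lemma 2.1 requires demonstrations that follow (1) exactly. Our results do not cover stochastic or misspecified experts.

## Appendix A. Background and Auxiliary Lemmas

We use three standard facts about the Rademacher average $\mathbb E_\varepsilon\sup_f\frac1m\sum_{i\le m}\varepsilon_if(x_i)$, where the $\varepsilon_i$ are independent uniform signs (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

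- **Symmetrization.** For an i.i.d. sample, the expected largest one-sided deviation between empirical and true means is at most twice the expected Rademacher average.
- **Massart's lemma.** If $|f|\le b$ and the class has at most $K$ restrictions to the sample, the average is at most $b\sqrt{2\log(K)/m}$.
- **Contraction.** Composing the class with a $1$-Lipschitz function does not increase the average.

**Lemma A.1 (Uniform estimation).** *There is an absolute integer $c_1\ge1$ with the following property. Let $N\ge\max\{2,dH\}$ and let $b\ge1$ be an integer. Suppose that $f_\theta(\tau)$ is a vector with at most $dH+1$ coordinates, each in $[-b,b]$, and that it depends on $\theta$ only through $(\pi_{\theta,h}(s_h))_{h\in[H]}$. For $m=N^{c_1}b^3A$ i.i.d. trajectories, with probability at least $1-N^{-6}$,*
$$
\sup_\theta\Big|\frac1m\sum_{i=1}^mf_\theta(\tau_i)-\mathbb Ef_\theta\Big|\le\frac1N .
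$$

*Proof.* At step $h$, the actions of $\pi_\theta$ at the $m$ sampled states are determined by the signs, in $\{-,0,+\}$, of $t=m\binom A2$ linear forms in $\theta_h$. An arrangement of $t$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom tj\le(2t+1)^d\le(mA^2)^d$ faces. Hence the class has at most $(mA^2)^{dH}$ restrictions to the sample.

Apply symmetrization and Massart's lemma to all coordinates and their negatives. The expected supremum in the statement is at most
$$
\sqrt{dH+1}\cdot2b\sqrt{\frac{2\log\big(2(dH+1)(mA^2)^{dH}\big)}m}\ \lesssim\ bN\sqrt{\frac{\log(mA)}m}\ \lesssim\ bNm^{-1/3},
$$
where the last step uses $m\ge A$. For large enough $c_1$, this is at most $N^{-7}$. Markov's inequality finishes the proof. ∎

The next lemma is a dual form of a Kashin-type embedding (Kashin, 1977).

**Lemma A.2 (Realizing all signs with a margin).** *Let $q,q'$ be positive integers with $q=1$ or $q\le q'/64$. There is a matrix $B\in\{\pm1\}^{q\times q'}$ such that every $x\in\{\pm1\}^q$ has a vector $\omega(x)\in[-1,1]^{q'}$ with*
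$$
x_t\,(B\omega(x))_t\ge\frac{q'}{4\sqrt q}\qquad\text{for all }t\in[q].
$$

*Proof.* We first find $B$ with $\|B^\top z\|_1\ge q'\|z\|_2/4$ for all $z$. For $q=1$, any $B$ works. Otherwise, draw independent uniform columns $b_1,\dots,b_{q'}$. For a unit vector $z$, the variable $\langle b_i,z\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $\mathbb E|\langle b_i,z\rangle|\ge1/\sqrt3$. By symmetrization and contraction,
$$
\mathbb E\inf_{\|z\|_2=1}\frac{\|B^\top z\|_1}{q'}\ \ge\ \frac1{\sqrt3}-2\,\mathbb E\Big\|\frac1{q'}\sum_i\varepsilon_ib_i\Big\|_2\ \ge\ \frac1{\sqrt3}-2\sqrt{\frac q{q'}}\ >\ \frac14 .
$$
So such a $B$ exists. Let $\lambda$ range over probability vectors on $[q]$. The minimax theorem gives
$$
\max_{\omega\in[-1,1]^{q'}}\min_t\,x_t(B\omega)_t=\min_\lambda\big\|B^\top(\lambda_tx_t)_{t\in[q]}\big\|_1\ \ge\ \frac{q'}4\min_\lambda\|\lambda\|_2=\frac{q'}{4\sqrt q}.\qquad∎
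$$

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

We use the support-constraint argument of Calafiore and Campi (2005). Fix $h$ and solve (3) on $n+1$ independent demonstrations. By the KKT conditions, the solution is a nonnegative combination of the inward normals of its active constraints. By Carathéodory's theorem for cones, at most $d$ of these constraints are needed.

Delete a demonstration that generates none of these constraints. The KKT conditions still hold, so the unique solution is unchanged and predicts the deleted action correctly. At most $d$ of the $n+1$ leave-one-out predictions are therefore wrong. By exchangeability, the expected error probability at step $h$ is at most $d/(n+1)$. Summing over $h$ proves the first claim.

Couple $\pi^\star$ and $\hat\pi$ until their first disagreement. The trajectories differ with probability $\mathbb P_{\pi^\star}(Y\ge1)\le\kappa$, so $\mathrm{Gap}(\hat\pi)\le2H\kappa$. ∎

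### B.2 Proof of Proposition 2.2

Write $T=T_{\theta^\star}$ and $Z=Z_{\theta^\star,g}$. The vector $\Phi-Z$ equals $g(\sigma_T)$ if $T<\infty$, and $\Phi$ otherwise. It is thus a function of the trajectory stopped just before the action at step $T$. This stopped trajectory has the same law under $\pi^\star$ and $\hat\pi$, since they take identical actions before $T$. Therefore
$$
\mu^\star-\mathbb E_{\pi^\star}Z=\mu(\hat\pi)-\beta_{\theta^\star}(g).
$$
With $\xi:=\bar Z_g-\mathbb E_{\pi^\star}Z$, this reads
$$
\mu(\hat\pi)+\bar Z_g-\mu^\star=\beta_{\theta^\star}(g)+\xi .
$$

Let $\Sigma_h$ be the covariance matrix of the block $Z_h\in\mathbb R^d$ under $\pi^\star$. Both $\Phi$ and $g$ take values in $\mathcal K$. Hence, for every $w\in\mathcal W_h$,
$$
w^\top\Sigma_hw\le\mathbb E_{\pi^\star}\langle w,Z_h\rangle^2\le4\,\mathbb P_{\pi^\star}(T<\infty)\le4\min\{1,\kappa\}.
$$
The vector $\xi_h$ lies in the range of $\Sigma_h$ almost surely. With $\Sigma_h^+$ the pseudoinverse, the Cauchy–Schwarz inequality gives
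$$
\sup_{w\in\mathcal W_h}\langle w,\xi_h\rangle\le2\sqrt{\min\{1,\kappa\}}\ \sqrt{\xi_h^\top\Sigma_h^{+}\xi_h}\,.
$$
Finally, $\mathbb E[\xi_h^\top\Sigma_h^+\xi_h]=\operatorname{rank}(\Sigma_h)/n\le d/n$. Apply Jensen's inequality and sum over $h$. ∎

### B.3 Proof of Theorem 2.3

The event $\{T_\theta=h\}$ is determined by $\sigma_h$, and $v(\sigma_h)=\mathbb E_{\hat\pi}[\Phi\mid\sigma_h]$. Hence $\beta_\theta(v)=0$ for every $\theta$. Since $\pi^\star$ is a candidate in (4), the triangle inequality gives
$$
\mathrm{Gap}(\pi^{\rm out})\le2\big\|\mu(\hat\pi)+\bar Z_v-\mu^\star\big\| .
$$
Proposition 2.2, Lemma 2.1 and Jensen's inequality yield
$$
\mathbb E\,\mathrm{Gap}(\pi^{\rm out})\le4H\sqrt{\frac dn\min\Big\{1,\frac{dH}n\Big\}} ,
$$
and the stated bound follows from $n\ge N/3$.

For the computation, (3) is a convex quadratic program. Dynamic programming gives $\mu(\hat\pi)$ and the at most $n$ required values of $v$. By linear programming duality,
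$$
\sup_{w\in\mathcal W_h}\langle w,x_h\rangle=\min\Big\{\|\lambda\|_1:\ x_h=\sum_{s,a}\lambda_{s,a}\phi_h(s,a)\Big\}.
$$
Thus (4) is a linear program in these coefficients and the state–action occupancy measure of $\pi$. ∎

### B.4 Proof of Theorem 2.4

**Sample sizes.** Use the sample size of Lemma A.1 with $b=2$ in each calibration round, and with $b=W$ for exploration. The total number of episodes is at most
$$
16N^{c_1+4}A+N^{c_1}(AH)^{3\ell}A\le N^{c_0}(AH)^{4\ell}
$$
for an absolute constant $c_0$.

Each batch is drawn after the functions it estimates have been fixed, so Lemma A.1 applies conditionally on the past. Let $\mathcal G$ be the event that all these estimates are within $\eta$ of their means in Euclidean norm, uniformly in $\theta$. Then $\mathbb P(\mathcal G^c)\le(2N^4+1)N^{-6}\le2/N$. Neither $\mathcal G$ nor the first two stages depend on $\mathcal D_2$.

**Calibration.** Consider the potential
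$$
\Psi(g):=\sum_{h=1}^H\mathbb E_{\hat\pi}\big|v(\sigma_h)-g(\sigma_h)\big|^2 ,
$$
which lies in $[0,4dH^2]\subseteq[0,4N^2]$. Conditioning on $\sigma_h$ gives
$$
\beta_\theta(g)=\sum_{h=1}^H\mathbb E_{\hat\pi}\big[\mathbf 1\{T_\theta=h\}\big(v(\sigma_h)-g(\sigma_h)\big)\big].
$$
Suppose that $\mathcal G$ holds and that $g$ is updated to $g'$ using $\theta$. Projection onto $\mathcal K$ does not increase the distance to $v(\sigma_h)\in\mathcal K$, and $\sum_h\mathbf 1\{T_\theta=h\}\le1$. With inner products taken in the coordinates of Section 2.3, it follows that
$$
\Psi(g')-\Psi(g)\ \le\ -2\langle\hat\beta_\theta,\beta_\theta(g)\rangle+|\hat\beta_\theta|^2\ \le\ -|\hat\beta_\theta|\big(|\hat\beta_\theta|-2\eta\big)\ \le\ -3\eta^2 .
$$
There are therefore at most $4N^4/3$ updates, so the stopping test succeeds within $2N^4$ rounds. The final $g$ satisfies
$$
\sup_\theta|\beta_\theta(g)|\le4\eta\qquad\text{on }\mathcal G. \tag{8}
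$$

**Exploration.** Define
$$
m(\theta):=\mathbb E_{\pi_\theta}\big[\Phi\,\mathbf 1\{Y\le\ell\}\big],\qquad p(\theta):=\mathbb P_{\pi_\theta}(Y>\ell).
$$
For a trajectory $\tau$, let $P(\tau)$ be the product of its initial-state and transition probabilities. Under $\pi_\theta$, it has probability $P(\tau)$ if all its actions agree with $\pi_\theta$, and zero otherwise. Under exploration, it has probability $P(\tau)\mathbf 1\{Y(\tau)\le\ell\}/W$, because it determines the offset vector $u$ uniquely. Hence the mean of (6) is $(m(\theta),1-p(\theta))$.

We also have
$$
\|\mu(\pi_\theta)-m(\theta)\|\le Hp(\theta),\qquad p(\theta^\star)\le\frac{\kappa}{\ell+1},\qquad m(\hat\theta)=\mu(\hat\pi). \tag{9}
$$
These follow, respectively, from $\|\Phi\|\le H$, Markov's inequality, and the fact that $Y=0$ under $\hat\pi$.

**Selection.** Let $F(\theta):=\|m(\theta)-\tilde\mu\|+Hp(\theta)$. On $\mathcal G$, (5) shows that the empirical objective differs from $F$ by at most $(\sqrt{dH}+H)\eta\le2dH/N$. By (9), the selected $\theta$ satisfies
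$$
\begin{aligned}
\mathrm{Gap}(\pi_\theta)&\le F(\theta)+\|\tilde\mu-\mu^\star\|\\
&\le F(\theta^\star)+\|\tilde\mu-\mu^\star\|+\frac{4dH}N\\
&\le\frac{2H\kappa}{\ell+1}+2\|\tilde\mu-\mu^\star\|+\frac{4dH}N .
\end{aligned}
$$

Condition on $\mathcal D_1$ and on all the learner's episodes, and suppose that $\mathcal G$ holds. Then $|\hat m(\hat\theta)-\mu(\hat\pi)|\le\eta$. Proposition 2.2, together with (5) and (8), gives
$$
\mathbb E_{\mathcal D_2}\|\tilde\mu-\mu^\star\|\le\frac{5\sqrt{dH}}N+2H\sqrt{\frac{d\kappa}n}.
$$
The event $\mathcal G^c$ contributes at most $4H/N$ to the expected gap. Taking expectations, and using $\mathbb E\kappa\le dH/n$ with Jensen's inequality, proves the theorem. ∎

### B.5 Proof of Theorem 3.1

Set
$$
k:=\min\{d-1,N\},\qquad q:=\max\Big\{1,\Big\lfloor\min\Big\{\frac H{128},\frac Nk\Big\}\Big\rfloor\Big\},\qquad q':=\lceil H/2\rceil .
$$
Then $kq\le N$ and $q+q'\le H$. Take $B$ and $\omega(\cdot)$ from Lemma A.2.

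**Dynamics and features.** The states are an absorbing state $\bot$ and the triples $(j,t,y)\in[k]\times[q]\times\{0,\pm1\}$. An episode starts at each $(j,t,0)$ with probability $1/(2N)$, and at $\bot$ with the remaining probability.

Let $y(0)=1$ and $y(a)=-1$ for $a\ne0$. At step $t$, action $a$ moves $(j,t,0)$ to $(j,t,y(a))$. In all other cases the state is unchanged. During the first $H-q'$ steps, the only nonzero features are
$$
\phi_t\big((j,t,0),a\big)=y(a)\,e_j .
$$
At step $H-q'+i$, for $i\in[q']$, the feature is $e_d+yB_{t,i}e_j$ at $(j,t,y)$ and $e_d$ at $\bot$, for every action.

**Expert and reward.** Draw independent uniform vectors $x_1,\dots,x_k\in\{\pm1\}^q$. Put $\theta_t^\star:=\sum_jx_{j,t}e_j$ for $t\le q$, and $\theta_h^\star:=0$ afterwards. Starting from $(j,t,0)$, the expert then selects $y=x_{j,t}$.

Rewards vanish in the first $H-q'$ steps, and
$$
w_{H-q'+i}:=\tfrac12e_d+\tfrac12\sum_{j=1}^k\omega(x_j)_i\,e_j .
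$$
All rewards lie in $[0,1]$. Selecting $y$ from $(j,t,0)$ earns a total of $\frac{q'}2+\frac y2(B\omega(x_j))_t$. By Lemma A.2, the expert is optimal, and the opposite choice loses at least $H/(8\sqrt q)$.

**The learner's error.** The dynamics and features do not depend on the vectors $x_j$. Each initial state $(j,t,0)$ is absent from the demonstrations with probability $(1-\frac1{2N})^N\ge\frac12$. In that case $x_{j,t}$ is uniform given everything the learner has seen, so its policy makes the wrong choice with probability $1/2$. Averaged over the $x_j$, the expected gap is at least
$$
\frac{kq}{2N}\cdot\frac12\cdot\frac12\cdot\frac H{8\sqrt q}=\frac{kH\sqrt q}{64N}\ \gtrsim\ \min\Big\{\frac{kH^{3/2}}N,\ H\sqrt{\frac kN}\Big\}.
$$
If $k=N$, the right-hand side equals $H$. Otherwise $k=d-1\ge d/2$. In both cases, some choice of $x_1,\dots,x_k$ satisfies the claimed bound. ∎
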